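# Orders of validity of higher-order Mond–Weir duality for set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the higher-order Mond–Weir dual of Li, Teo and Yang that uses undirected contingent derivatives, for cone-convex problems with solid ordering cones. When the objective space has dimension at least two, the sets of orders at which weak duality holds for all nondegenerate dual points are exactly the divisor-closed sets of positive integers. For semialgebraic problems with a pseudo-Lipschitzian objective or constraint, only the finite divisor-closed sets and the set of all orders occur. At proper dual points, weak duality holds at every order if the cones have weakly compact bases. If the objective cone has a strictly positive functional but no weakly compact base, every divisor-closed set occurs at proper points too.

*MSC:* 90C29; 90C46; 49J53

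*Keywords:* Set-valued optimization; Higher-order contingent derivative; Mond–Weir duality; Weakly compact base; Semialgebraic mapping

## 1. Introduction

A dual problem is useful because its feasible points give bounds for the primal problem. A dual formed with $m$th-order derivatives is really a sequence of problems, one for each $m$. It is therefore natural to ask which members of the sequence give valid bounds, and whether validity at one order says anything about another.

In [17], Weir and Mond studied duality for multiple objective programs under generalized convexity. In [12], Sach and Craven treated invex set-valued mappings. In [11], Li, Teo and Yang introduced two $m$th-order duals for a problem with objective $F$, constraint $G$ and solid ordering cones $S$ and $D$. The first uses the contingent derivatives of $F+S$ and $G+D$, and satisfies weak duality for cone-convex data. The second, called (DGVOP1) there, uses the *undirected* derivatives, that is, those of $F$ and $G$ themselves. Its weak and converse duality were obtained under two further assumptions: the cones have compact bases, and the points of differentiation satisfy a properness condition. The first of these forces the image spaces to be finite dimensional.

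Later work has given sufficient conditions for duality with other derivatives. In [9], Chen et al. used higher-order weak epiderivatives. In [16], Wang and Li used weakly generalized adjacent epiderivatives. Studniarski derivatives and radial derivatives were used in [1] and [14], respectively. The comparison of the derivatives of $F$ and $F+S$ by means of a compact base goes back to Tanino [15]; see also [3,13]. To our knowledge, neither the exact class of cones for (DGVOP1) nor the relation between its different orders has been determined.

In this paper, we answer both questions for cone-convex problems with $\dim Y\ge2$, where $Y$ is the objective space. We count only *nondegenerate* dual points, those at which the derivative constraint is not void.

* Weak duality at order $m$ implies weak duality at every divisor of $m$, and there is no other restriction. For instance, it can hold exactly at $1$ and the primes. The examples have three variables, one affine constraint, and a Lipschitz objective with compact convex values. They exist for every solid closed convex pointed cone, including $\mathbb R^2_+$, so properness cannot be dropped in [11].
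* Under properness, compact bases can be replaced by weakly compact ones. This is best possible: if $S$ has a strictly positive functional but no weakly compact base, every divisor-closed set of orders occurs again.
* If the data are semialgebraic and $F$ or $G$ is pseudo-Lipschitzian, failure at one order forces failure at all large orders. Every finite divisor-closed set still occurs.

The paper is arranged as follows. In Section 2, we fix notation and prove two properties of ordering cones. In Section 3, we study higher-order derivatives along polynomial curves. In Section 4, we state the dual problem and determine the orders at which duality can hold.

## 2. Preliminaries and properties of ordering cones

Let $X,Y,Z$ be nonzero real Banach spaces. Let $S\subset Y$ and $D\subset Z$ be closed convex pointed cones with nonempty interiors, and let $S^+$ and $D^+$ be their positive dual cones. We write $B$ for the closed unit ball and $\mathbb N=\{1,2,\dots\}$. A set $M\subset\mathbb N$, possibly empty, is *divisor-closed* if it contains all positive divisors of its elements.

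**Definition 2.1.** A mapping $F:X\to2^Y$ is *$S$-convex* if $\operatorname{Graph}(F+S)$ is convex. It is *pseudo-Lipschitzian* at $(x_0,y_0)\in\operatorname{Graph}(F)$ if there are $L>0$ and neighborhoods $U$ of $x_0$ and $W$ of $y_0$ with
$$F(x)\cap W\subset F(x')+L\|x-x'\|B\qquad\forall x,x'\in U.$$
It is *Lipschitz* if this holds with $U=X$ and $W=Y$.

**Definition 2.2.** A functional $\varphi\in Y^*$ is *strictly positive* if $\varphi>0$ on $S\setminus\{0\}$. It is *uniformly positive* if $\|s\|\le L\varphi(s)$ on $S$ for some $L>0$. A *base* of $S$ is a convex set $\Theta\subset S$ with $0\notin\operatorname{cl}\Theta$ such that each $s\in S\setminus\{0\}$ is in exactly one way a positive multiple of a point of $\Theta$.

Since $\operatorname{int}S\ne\emptyset$, the set $[0,R]\Theta$ contains a ball for large $R$. Thus a compact base forces $\dim Y<\infty$, and a weakly compact base forces $Y$ to be reflexive.

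**Definition 2.3.** Let $K$ be a subset of a normed space, $\gamma$ a polynomial curve in that space and $\theta>0$. We denote by $T^\theta_K(\gamma)$ the set of all limits
$$\lim_{n\to\infty}\frac{P_n-\gamma(h_n)}{h_n^\theta},\qquad P_n\in K,\quad h_n\to0^+.$$

A mapping between finite dimensional spaces is *semialgebraic* if its graph is. We use three facts from [4, Chapter 2]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$. Near $+\infty$, its absolute value is bounded by a power of the variable.

The next result is known; see [7] and [8, Section 4]. We include the short proof.

**Proposition 2.1.** *Suppose that $S$ has a strictly positive functional. Then $S$ has a weakly compact base if and only if every strictly positive functional is uniformly positive.*

**Proof.** A weakly compact base is bounded, and a strictly positive functional has a positive minimum on it. This gives one implication.

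Conversely, let $\varphi$ be strictly positive, hence uniformly positive. Then $\Theta=S\cap\varphi^{-1}(1)$ is a closed bounded base. If it is not weakly compact, James' theorem [10] gives $f\in Y^*$ that does not attain its infimum $\rho$ on $\Theta$. Then $f-\rho\varphi$ is strictly but not uniformly positive, a contradiction. □

**Proposition 2.2.** *Let $\varphi\in S^+\setminus\{0\}$ fail to be uniformly positive, and let $e\in\operatorname{int}S$ with $\varphi(e)=1$. Then there exist*

* *a compact convex set $C\ni0$ in $\mathbb R$ or $\ell_1$, and a continuous affine map $A:C\to\ker\varphi$ with $A0=0$,*
* *a functional $\psi\in Y^*$ with $\psi(e)=0$ and $\psi(Ac)\ge0$ on $C$,*
* *a continuous convex function $k:\mathbb R\times C\to[0,\infty)$ and a nondecreasing concave function $\nu:(0,\infty)\to(0,\infty)$,*

*with the following properties:*

(a) *$k(\cdot,c)$ is $\frac12$-Lipschitz, and $k(0,c)=0$ if and only if $c=0$;*

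(b) *$\sigma/\nu(\sigma)$ is nondecreasing and tends to $0$ as $\sigma\to0^+$;*

(c) *for all $\sigma>0$ and $c\in C$ there is $c'\in C$ such that*
$$\psi(Ac')\ge\nu(\sigma),\qquad Ac+k(\sigma,c)e\in Ac'+k(\sigma,c')e+S.$$

*If $\dim Y<\infty$, these objects can be chosen semialgebraic.*

**Proof.** *Case 1: $\varphi(s)=0$ for some $s\in S\setminus\{0\}$.* This is always so when $\dim Y<\infty$. Choose $\psi$ with $\psi(e)=0$ and $\psi(s)=-1$, and set
$$C=[0,1],\quad Ac=-cs,\quad k(\sigma,c)=\tfrac12\max\{c^2-\sigma,0\},\quad \nu(\sigma)=\min\{\sqrt\sigma,1\}.$$
Properties (a) and (b) are clear. For (c), take $c'=\max\{c,\nu(\sigma)\}$. If $c'\ne c$, then $k(\sigma,c)=k(\sigma,c')=0$ and $Ac-Ac'=(c'-c)s\in S$.

*Case 2: $\varphi$ is strictly positive.* Then $S\cap\varphi^{-1}(1)$ is unbounded. By the uniform boundedness principle, some $\psi\in Y^*$ is unbounded below on it. Subtracting a multiple of $\varphi$, we may assume $\psi(e)=0$. After rescaling, we obtain $s_n\in S$ with $\psi(s_n)=-1$ and $\varphi(s_n)\le2^{-n-1}$ for $n\ge1$.

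Put $d_n=\varphi(s_n)e-s_n$, so that $\varphi(d_n)=0$ and $\psi(d_n)=1$. Choose $\varepsilon_n>0$ with $\sum\varepsilon_n(1+\|d_n\|)<\infty$, and set
$$C=\prod_n[0,\varepsilon_n]\subset\ell_1,\qquad Ac=\sum_nc_nd_n,$$
$$k(\sigma,c)=\sum_n2^{-n-1}|c_n-\sigma|,\qquad \nu(\sigma)=\sum_n\min\{\sigma,\varepsilon_n\}.$$
Property (a) is clear, and (b) follows from $\nu(\sigma)/\sigma=\sum\min\{1,\varepsilon_n/\sigma\}$. For (c), take $c_n'=\max\{c_n,\min\{\sigma,\varepsilon_n\}\}$. Then $\psi(Ac')=\sum c_n'\ge\nu(\sigma)$. Since $c_n<c_n'\le\sigma$ whenever $c_n'\ne c_n$,
$$Ac+k(\sigma,c)e-Ac'-k(\sigma,c')e=\sum_n(c_n'-c_n)\big[(2^{-n-1}-\varphi(s_n))e+s_n\big]\in S.$$
This proves (c). □

## 3. Higher-order derivatives along polynomial curves

In this section, we write the derivative of [2,11] in a short form and establish the properties needed for duality.

**Definition 3.1.** A *frame* of order $m$ for $F$ is a tuple $\Pi=(P_0,\dots,P_{m-1})$ with $P_0=(x_0,y_0)\in\operatorname{Graph}(F)$ and $P_i=(u_i,v_i)\in\operatorname{Graph}(F+S)$ for $i\ge1$. Its curve is
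$$\gamma_\Pi(h)=P_0+\sum_{i=1}^{m-1}h^i(P_i-P_0).$$
The *$m$th-order contingent derivative* $D^{(m)}F[\Pi]$ is the mapping with graph $T^m_{\operatorname{Graph}(F)}(\gamma_\Pi)$.

In the notation of [11], this is $D^{(m)}F(x_0,y_0,u_1-x_0,v_1-y_0,\dots,u_{m-1}-x_0,v_{m-1}-y_0)$.

**Definition 3.2.** Let $F$ be $S$-convex. A frame $\Pi$ is called

(i) *efficient* if $(F(x)+S)\cap(y-S)=\{y\}$ for every $(x,y)\in\operatorname{conv}\Pi$;

(ii) *proper* if there are $\lambda\in X^*$ and a strictly positive $\varphi\in Y^*$ such that every $P_i$ minimizes $\lambda(x)+\varphi(y)$ over $\operatorname{Graph}(F+S)$.

A proper frame is efficient. For an efficient frame, $\gamma_\Pi(h)\in\operatorname{conv}\Pi\subset\operatorname{Graph}(F)$ when $0<h\le\frac12$, and hence
$$0\in D^{(m)}F[\Pi](0).\tag{1}$$

**Remark 3.1.** Besides a compact base, Proposition 3.3 of [11] assumes that $\operatorname{conv}\{x_0,u_1,\dots,u_{m-1}\}$ meets $\operatorname{int}\operatorname{Dom}(F)$ and that
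$$\operatorname{conv}\Pi\cap\operatorname{int}\operatorname{Graph}(F+\bar S)=\emptyset\tag{2}$$
for a closed pointed cone $\bar S$ with $S\setminus\{0\}\subset\operatorname{int}\bar S$. The proof there uses these two assumptions only to obtain properness by separation.

Conversely, a proper frame satisfies (2) with the dilating cone (cf. [6])
$$\bar S=\operatorname{cl}\operatorname{cone}\big((S\cap\varphi^{-1}(1))+\varepsilon B\big),\qquad\varepsilon=1/(2\|\varphi\|).$$
Indeed, $\varphi\ge0$ on $\bar S$, so the points of $\operatorname{conv}\Pi$ minimize a nonzero functional over $\operatorname{Graph}(F+\bar S)$. To see that $\bar S$ is pointed, let $t_n(s_n+\varepsilon b_n)\to y\in\ker\varphi$, with $t_n\ge0$, $s_n\in S\cap\varphi^{-1}(1)$ and $b_n\in B$. Then $t_n\to0$, so $y\in S$ and $y=0$.

**Proposition 3.1.** *Let $\Pi$ be a frame of order $m$, and let $j,m'\in\mathbb N$ with $m'>(m-1)j$. Let $\Pi'$ be the frame of order $m'$ that has $P_i$ in position $ij$ for $0\le i<m$, and $P_0$ elsewhere. Then*
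$$\operatorname{Graph}\big(D^{(m')}F[\Pi']\big)=T^{m'/j}_{\operatorname{Graph}(F)}(\gamma_\Pi).$$
*If $\Pi$ is efficient or proper, so is $\Pi'$.*

**Proof.** We have $\gamma_{\Pi'}(h)=\gamma_\Pi(h^j)$ and $h^{m'}=(h^j)^{m'/j}$. The two frames consist of the same points. □

The next proof combines the monotonicity behind [11, Proposition 2.1] with the classical use of decreasing difference quotients of convex operators (cf. [5]).

**Proposition 3.2.** *Let $F$ be $S$-convex, and let $\Pi$ be a proper frame of order $m$ whose functional $\varphi$ is uniformly positive. Then*
$$F(x)-y_0\subset D^{(m)}F[\Pi](x-x_0)+S\qquad\forall x\in X.$$

**Proof.** Translate so that $P_0=0$. Put $K=\operatorname{Graph}(F+S)$, $\gamma=\gamma_\Pi$ and $K_h=(K-\gamma(h))/h^m$. Let $P\in K$, $0<h\le\frac12$ and $0<\tau\le1$. Both $\gamma(h)+h^mP$ and
$$\gamma(\tau h)+\tau^m(P-\gamma(h))=\tau^mP+\sum_{i=1}^{m-1}(\tau^i-\tau^m)h^iP_i$$
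are convex combinations of $P,P_1,\dots,P_{m-1}$ and $0$. Hence $K\subset K_h\subset K_{\tau h}$.

Let $y^0\in F(x)$ and $h_n=2^{-n}$. Then $(x,y^0)\in K_{h_1}$. Given $(x,y^{n-1})\in K_{h_n}$, choose $y^n\in y^{n-1}-S$ with
$$\gamma(h_n)+h_n^m(x,y^n)\in\operatorname{Graph}(F).$$
Then $(x,y^n)\in K_{h_n}\subset K_{h_{n+1}}$, and the construction continues.

The functional $(\lambda,\varphi)$ is nonnegative on $K$ and vanishes on $\gamma$. Thus $\varphi(y^n)\ge-\lambda(x)$, and uniform positivity gives
$$\sum_n\|y^{n-1}-y^n\|\le L\big(\varphi(y^0)+\lambda(x)\big).$$
So $y^n$ converges. Its limit lies in $D^{(m)}F[\Pi](x)$ and in $y^0-S$. □

**Proposition 3.3.** *Let $K\subset\mathbb R^d$ be semialgebraic, $\gamma$ a polynomial curve and $m\in\mathbb N$. If a linear functional $f$ is nonnegative on $T^m_K(\gamma)$, then there is $\varepsilon\in(0,1)$ such that $f$ is nonnegative on $T_K^\theta(\gamma)$ for all $\theta\in(m-\varepsilon,m]$.*

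**Proof.** For $R\ge1$, let $E_R$ be the set of $h\in(0,1)$ for which some $P\in K$ satisfies
$$\|P-\gamma(h)\|\le Rh^m,\qquad f(P-\gamma(h))\le-h^m/R,$$
where the norm is Euclidean. The function $\rho(R)=\inf(E_R\cup\{1\})$ is semialgebraic. It is positive, since otherwise compactness would give a point of $T^m_K(\gamma)$ with $f\le-1/R$. Therefore $\rho(R)>R^{-\kappa}$ for some integer $\kappa\ge2$ and all large $R$.

Set $\varepsilon=1/\kappa$ and $R=h^{-\varepsilon}$. For small $h$ we get $h\notin E_R$, that is,
$$P\in K,\ \ \|P-\gamma(h)\|\le h^{m-\varepsilon}\quad\Longrightarrow\quad f(P-\gamma(h))>-h^{m+\varepsilon}.$$
If $m-\varepsilon<\theta\le m$, this applies eventually to any sequence defining a point of $T_K^\theta(\gamma)$. Dividing by $h_n^\theta$ and passing to the limit gives the result. □

We now build a scalar function that distinguishes the orders.

**Definition 3.3.** Let $V:\mathbb R^2\to\mathbb R$ be Lipschitz and let $\gamma$ be a polynomial curve in $\mathbb R^2$. We say that $V$ *descends along $\gamma$ at order $m$* if, whenever $h_n\to0^+$, $\pi_n=\gamma(h_n)+O(h_n^m)$ and $R>0$, there is $\zeta\in\mathbb R^2$ with
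$$V(\pi_n+h_n^m\zeta)\le V(\pi_n)-Rh_n^m\quad\text{for infinitely many }n.$$

Since $V$ is Lipschitz and $R$ is arbitrary, it suffices to check this for $\pi_n=\gamma(h_n)$.

**Proposition 3.4.** *Let $M$ be divisor-closed. There is a Lipschitz function $V:\mathbb R^2\to\mathbb R$ with $|V(a,b)|\le|b|$ and the following properties:*

(i) *if $\gamma$ has degree less than $m$, and either $m\in M$ or $V(\gamma(0))\ne0$, then $V$ descends along $\gamma$ at order $m$;*

(ii) *if $m\notin M$, there is $a(h)\in\{0,h,\dots,h^{m-1}\}$ such that $\liminf V(\pi_n)/h_n^m\ge0$ whenever $h_n\to0^+$ and $\pi_n=(a(h_n),0)+O(h_n^m)$;*

(iii) *$V$ is semialgebraic if $M$ is finite or $M=\mathbb N$.*

**Proof.** If $M=\emptyset$, take $V(a,b)=|b|$ and $a(h)=0$. Assume now that $M\neq\emptyset$, so $1\in M$. We add to the function $-b$ a ridge along the curve $b=a^p$ for each $p$ in a set $I\subset\mathbb N\setminus M$.

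*Step 1: Construction.* If $M$ is infinite, put
$$\delta=\tfrac13,\qquad I=\mathbb N\setminus M,\qquad\chi(s)=1+\delta\log(1/s).$$
If $M$ is finite with largest element $N$, put
$$\delta=\frac1{N+2},\qquad I=\{1,\dots,(N+1)^3\}\setminus M,\qquad\chi(s)=s^{-\delta}.$$
In both cases $\chi$ is smooth, positive and strictly decreasing on $(0,2)$, with $\chi(1)=1$ and $\chi(0^+)=\infty$. On $(0,1]$ we have $\chi(s)\le s^{-\delta}$ and $0<-s\chi'(s)/\chi(s)\le\delta$.

For $p\in I$, so that $p\ge2$, let $a_p=4^{-p}$ and
$$\alpha_p(a)=\frac{a^p}{\chi(a/a_p)},\qquad\beta_p(a)=a^p\chi(a/a_p),\qquad 0<a<2a_p.$$
On $(0,a_p]$ these functions satisfy
$$a^{p+\delta}\le\alpha_p\le\beta_p\le a^{p-\delta},\qquad 0<\alpha_p',\beta_p'\le(p+1)a^{p-1-\delta}\le1.\tag{3}$$
Put $\Delta_p=\{(a,b):0<a\le a_p,\ \alpha_p(a)\le b\le\beta_p(a)\}$. By (3) and $2\delta<1$, the sets $\Delta_p$ are pairwise disjoint. They form a locally finite family of closed subsets of $\mathbb R^2\setminus\{0\}$.

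Let $\Lambda_p(a,b)=\min\{b-\alpha_p(a),\beta_p(a)-b\}$ on $\Delta_p$, and let $\Lambda_p=0$ elsewhere. By (3), $\Lambda_p$ is $1$-Lipschitz in each variable. Define
$$V(a,b)=-b+2\sum_{p\in I}\Lambda_p(a,b).$$
At each point at most one term of the sum is nonzero, so $V$ is Lipschitz. Since $0\le\Lambda_p\le\max\{b,0\}$, we have $|V|\le|b|$. Property (iii) is clear.

*Step 2: Descent when $\gamma(0)\ne0$.* Here $m$ is arbitrary. If $\gamma(0)$ lies in no $\Delta_p$, then $V=-b$ nearby and we are done. If $\gamma(0)=(\bar a,\bar b)\in\Delta_p$, then nearby $V=\min\{V_1,V_2\}$, where
$$V_1=\max\{-b,\ b-2\alpha_p(a)\},\qquad V_2=\max\{-b,\ 2\beta_p(a)-3b\}.$$
Pass to a subsequence on which $V(\gamma(h_n))=V_i(\gamma(h_n))$ for a fixed $i$. A step $\tau h_n^m(1,\alpha_p'(\bar a))$ lowers $V_1$ by at least $(\tau\alpha_p'(\bar a)-o(1))h_n^m$. A step $\tau h_n^m(0,1)$ lowers $V_2$ by at least $\tau h_n^m$. Since $\alpha_p'(\bar a)>0$ and $\tau>0$ is arbitrary, $V$ descends.

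*Step 3: Descent when $\gamma(0)=0$ and $m\in M$.* Write $\gamma(h)=(a(h),b(h))$. If $a(h)\le0$ for small $h>0$, then $V(a(h),b)=-b$ and we are done. Otherwise $a(h)$ is asymptotic to a positive multiple of $h^j$, with $1\le j<m$. If $M$ is finite, then $j\delta<1$. So in both cases $h\chi(a(h))\to0$.

Since $M$ is divisor-closed, *no $p\in I$ satisfies $pj=m$*. For $pj>m$, we have uniformly in $p$ and $b$
$$\Lambda_p(a(h),b)\le a(h)^{\lfloor m/j\rfloor+1}\chi(a(h))=o(h^m).$$
Hence $V(a(h),b)=U_h(b)+o(h^m)$ uniformly in $b$, where
$$U_h(b)=-b+2\sum_{p\in I,\ pj<m}\Lambda_p(a(h),b).$$
For small $h$, the function $U_h$ is piecewise affine with slopes in $\{-1,1,-3\}$. Its only local minimizers are the finitely many points $\alpha_p(a(h))$ with $p\in I$ and $pj<m$.

Each of these is asymptotic to a positive multiple of $h^{pj}/\log(1/h)$ if $M$ is infinite, and of $h^{pj+\delta j}$ if $M$ is finite. Therefore $\alpha_p(a(h))/h^m\to\infty$. Moreover, since $b(h)$ is a polynomial, $b(h)/\alpha_p(a(h))$ tends to $0$ or $\pm\infty$. It follows that
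$$|b(h)-\alpha_p(a(h))|/h^m\to\infty.$$

Fix $\tau>0$. For small $h$, the function $U_h$ has no local minimizer within distance $\tau h^m$ of $b(h)$. Thus $U_h(b(h)\pm\tau h^m)\le U_h(b(h))-\tau h^m$ for at least one sign. Along any sequence $h_n\to0^+$, one sign occurs infinitely often. Together with Step 2, this proves (i).

*Step 4: Proof of* (ii). If $m\in I$, take $p=m$ and $j=1$. Otherwise $M$ is finite and $m>(N+1)^3$. Then take $p=N+1\in I$ and $j=\lfloor m/p\rfloor\ge(N+1)^2$, so that $0\le m-pj\le N<\delta j$.

In both cases $1\le j<m$, and we set $a(h)=h^j$. Let $\pi_n=(\tilde a_n,\tilde b_n)=(h_n^j,0)+O(h_n^m)$. Then $\tilde a_n/h_n^j\to1$, so
$$\alpha_p(\tilde a_n)/h_n^m\to0,\qquad\beta_p(\tilde a_n)/h_n^m\to\infty.$$
In particular, $\tilde b_n<\beta_p(\tilde a_n)/2$ for large $n$, and then
$$V(\pi_n)\ge\max\{-\tilde b_n,\ \tilde b_n-2\alpha_p(\tilde a_n)\}\ge-\alpha_p(\tilde a_n).$$
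This gives (ii), and the proof is complete. □

## 4. Orders of Mond–Weir duality

Throughout this section, $F:X\to2^Y$ is $S$-convex and $G:X\to2^Z$ is $D$-convex. Consider the problem
$$\text{(GVOP)}\qquad\min\ F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$
A pair $(x,y)$ is *feasible* if $x$ satisfies the constraint and $y\in F(x)$. It is a *solution* if, in addition, no feasible $(x',y')$ has $y'\in y-\operatorname{int}S$.

Fix auxiliary points $(u_i,v_i)\in\operatorname{Graph}(F+S)$ and $(u_i,w_i)\in\operatorname{Graph}(G+D)$, $1\le i<m$. For $y_0\in F(x_0)$ and $z_0\in G(x_0)$, let $\Pi_F$ and $\Pi_G$ be the resulting frames, and put
$$\Omega=\operatorname{Dom}D^{(m)}F[\Pi_F]\cap\operatorname{Dom}D^{(m)}G[\Pi_G].$$
The dual (DGVOP1) of [11], in the variables $(x_0,y_0,z_0,l,\mu)$, is
$$\text{(MW}_m)\qquad\max\ y_0$$
subject to
$$l\,D^{(m)}F[\Pi_F](x)+\mu\,D^{(m)}G[\Pi_G](x)\subset[0,\infty),\qquad x\in\Omega,\tag{4}$$
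$$\mu z_0\ge0,\qquad l\in S^+\setminus\{0\},\qquad\mu\in D^+.\tag{5}$$
A feasible point of (MW$_m$) satisfies *weak duality* if
$$ly\ge ly_0\quad\text{for every feasible pair }(x,y)\text{ of (GVOP)}.\tag{6}$$

**Definition 4.1.** A feasible point of (MW$_m$) is *nondegenerate* if $\Omega\neq\emptyset$. It is *efficient*, or *proper*, if both of its frames are. We denote by $\Sigma$ the set of $m\in\mathbb N$ such that (6) holds at every nondegenerate feasible point of (MW$_m$), for every choice of auxiliary points. The sets $\Sigma_e$ and $\Sigma_p$ are defined in the same way, using efficient and proper points, respectively.

By (1), efficient points are nondegenerate. Hence $\Sigma\subset\Sigma_e\subset\Sigma_p$.

**Definition 4.2.** We call (GVOP) *regular* if $X=\mathbb R^3$, $Z=\mathbb R$, $D=\mathbb R_+$, $G(a,b,t)=\{t-1\}$, the mapping $F$ is Lipschitz with nonempty compact convex values, and a solution exists.

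A regular problem satisfies Slater's condition, and $\operatorname{Dom}(F)=\operatorname{Dom}(G)=X$. The next result embeds the nonconvex function $V$ in the dominated part of an $S$-convex mapping.

**Proposition 4.1.** *Let $\varphi\in S^+\setminus\{0\}$ fail to be uniformly positive, and let $M$ be divisor-closed. There is a regular problem with the following properties:*

(i) *the pair $(0,0)$ is feasible but is not a solution;*

(ii) *if $m\notin M$, then for suitable auxiliary points $(0,0,-1,\varphi,0)$ is an efficient feasible point of* (MW$_m$) *with $\Omega=X$, and it is proper if $\varphi$ is strictly positive;*

(iii) *if $m\in M$, every nondegenerate feasible point of* (MW$_m$) *satisfies* (6);

(iv) *for every $m$, no nondegenerate feasible point of* (MW$_m$) *has $y_0\in\operatorname{int}S$.*

*If $\dim Y<\infty$ and $M$ is finite or equal to $\mathbb N$, then $F$ can be chosen semialgebraic.*

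**Proof.** *Step 1: Construction.* Take $e,C,A,\psi,k,\nu$ from Proposition 2.2 and $V$ from Proposition 3.4. Define
$$\omega(\sigma,c)=\sigma\min\{1,\psi(Ac)/\nu(\sigma)\}\quad(\sigma>0),\qquad\omega(\sigma,c)=0\quad(\sigma\le0).$$
This function is continuous, concave in $c$ and nondecreasing in $\sigma$. For $\sigma>0$, the ratio $\omega/\sigma$ is nonincreasing and at most $1$. Hence $\omega$ is $1$-Lipschitz in $\sigma$.

For $x=(a,b,t)$, put $\sigma(x)=t-|b|$ and
$$g_1(x,c)=|b|-\sigma(x)+k(\sigma(x),c),$$
$$g_2(x,c)=\min\{V(a,b),1-3t\}-\omega(\sigma(x),c).$$
Let $g=\max\{g_1,g_2\}$ and $\bar g(x)=\max_{c\in C}g(x,c)$, and define
$$F(x)=\{Ac+re:\ c\in C,\ g(x,c)\le r\le\bar g(x)\}.\tag{7}$$
For $y=Ac+re$ we have $\varphi(y)=r$ and $\psi(y)=\psi(Ac)$. Also,
$$g\ge g_1\ge2|b|-t,\qquad\text{and}\qquad g=g_1\ \text{ when }t\ge\tfrac12.\tag{8}$$
The function $g$ is continuous, convex in $c$, and Lipschitz in $x$ uniformly in $c$. So $\bar g$ is Lipschitz, and $F$ is Lipschitz with nonempty compact convex values. The assertion on semialgebraicity follows from (7).

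*Step 2: $S$-convexity and* (i). We claim that
$$F(x)+S=\{Ac+re:\ c\in C,\ r\ge g_1(x,c)\}+S.\tag{9}$$
The inclusion $\subset$ is clear. For the other, write $\sigma=\sigma(x)$ and let $c\in C$. Take $c'$ from Proposition 2.2(c) if $\sigma>0$, and $c'=c$ otherwise. Then $\omega(\sigma,c')=\max\{\sigma,0\}$, so
$$g_2(x,c')\le|b|-\sigma\le g_1(x,c').$$
Therefore $Ac'+g_1(x,c')e\in F(x)$. This point lies in $Ac+g_1(x,c)e-S$, which proves (9).

The function $(\sigma,c)\mapsto-\sigma+k(\sigma,c)$ is convex and is decreasing in $\sigma$, while $\sigma(x)$ is concave. Thus $g_1$ is convex, and $F$ is $S$-convex by (9).

The function $g_1$ does not depend on $a$, so by (8) it attains its minimum on $\{t\le1\}\times C$. By (9), $\varphi(y)$ then attains its minimum over the feasible pairs. Hence (GVOP) has a solution.

For $x=(a,0,0)$ we have $g(x,c)=k(0,c)$, so
$$0\in F(a,0,0),\qquad\varphi>0\ \text{ on }F(a,0,0)\setminus\{0\}.\tag{10}$$
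For $x=(0,0,1)$ we have $g(x,0)\le-\frac12$, so $g(x,0)e\in F(x)\cap(-\operatorname{int}S)$. This proves (i).

*Step 3: Proof of* (ii). Let $a(h)$ be given by Proposition 3.4(ii). Take $v_i=0$ and $w_i=-1$ for all $i$. Take $u_j=(1,0,0)$ if $a(h)=h^j$, and let all other $u_i$ be $0$. The curve of $\Pi_F$ is then $((a(h),0,0),0)$.

By (10) and the pointedness of $S$, the frame $\Pi_F$ is efficient. By (8), $t+\varphi(y)\ge0$ on $\operatorname{Graph}(F+S)$, with equality on the frame. So $\Pi_F$ is proper if $\varphi$ is strictly positive. The frame $\Pi_G$ is proper, because its points minimize $z-t$.

Let $\eta\in D^{(m)}F[\Pi_F](\xi)$. There are $h_n\to0^+$, points $x_n=(\pi_n,t_n)=(a(h_n),0,0)+O(h_n^m)$ and $y_n=Ac_n+r_ne\in F(x_n)$ with $y_n/h_n^m\to\eta$. We have $\sigma(x_n)\to0$ and $\psi(Ac_n)=\psi(y_n)=O(h_n^m)$. Proposition 2.2(b) therefore gives $\omega(\sigma(x_n),c_n)=o(h_n^m)$. For large $n$,
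$$\varphi(y_n)\ge g_2(x_n,c_n)=V(\pi_n)-o(h_n^m).$$
By Proposition 3.4(ii), $\varphi(\eta)\ge0$. So (4) and (5) hold with $l=\varphi$ and $\mu=0$.

Finally, let $\xi\in X$ and $x_h=(a(h),0,0)+h^m\xi$. Then $g(x_h,0)e\in F(x_h)$ and $g(x_h,0)=O(h^m)$. A convergent subsequence of the scalar quotients shows that $D^{(m)}F[\Pi_F](\xi)\neq\emptyset$. Since $D^{(m)}G[\Pi_G](\xi)=\{\xi_3\}$, we get $\Omega=X$.

*Step 4: A perturbation inequality.* Let $(x_0,y_0,z_0,l,\mu)$ be a nondegenerate feasible point of any order $m$, with $x_0=(\pi_0,t_0)\in\mathbb R^2\times\mathbb R$. Along the curve of $\Pi_G$, the quantity $z-t+1$ is a polynomial of degree less than $m$. It is $O(h^m)$ along a sequence tending to $0$, so it vanishes identically. Hence $D^{(m)}G[\Pi_G](\xi)=\{\xi_3\}$ for all $\xi$, and (4) says that $l\eta+\mu\xi_3\ge0$ on the graph of $D^{(m)}F[\Pi_F]$.

Fix a point $(\xi,\eta)$ of this graph. Let it be realized by $h_n\to0^+$, $x_n=(\pi_n,t_n)$ and $y_n=Ac_n+r_ne\in F(x_n)$. Suppose that, along a subsequence, $x_n'\in X$, $c_n'\in C$ and $r_n'\in\mathbb R$ satisfy
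$$r_n'\ge g(x_n',c_n'),\qquad\frac{(x_n'-x_n,\ Ac_n'+r_n'e-y_n)}{h_n^m}\to(\xi',\eta').\tag{11}$$
We claim that
$$l(\eta+\eta')+\mu(\xi_3+\xi_3')\ge0.\tag{12}$$
Put $r_n''=\min\{r_n',\bar g(x_n')\}$. Then $Ac_n'+r_n''e\in F(x_n')$, and
$$0\le r_n'-r_n''\le|r_n'-r_n|+|\bar g(x_n)-\bar g(x_n')|=O(h_n^m).$$
Passing to a further subsequence, we get $\eta+\eta'-\rho e\in D^{(m)}F[\Pi_F](\xi+\xi')$ for some $\rho\ge0$. Since $l(e)>0$, (12) follows.

*Step 5: Proof of* (iii) *and* (iv). We consider two cases.

*Case 1: $t_0\ge1$.* Let $(x,y)$ be feasible, with $x=(a,b,t)$ and $y=Ac+re$ as in (7). For $\tau>0$, put
$$(x_n',c_n',r_n')=(1-\tau h_n^m)(x_n,c_n,r_n)+\tau h_n^m(x,c,r).$$
By (8) and the convexity of $g_1$, (11) holds for large $n$ with $(\xi',\eta')=\tau(x-x_0,y-y_0)$. Dividing (12) by $\tau$ and letting $\tau\to\infty$ gives
$$l(y-y_0)\ge\mu(t_0-t)\ge0.$$
So (6) holds. Taking $(x,y)=(0,0)$ shows that $y_0\notin\operatorname{int}S$.

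*Case 2: $t_0<1$.* Now $z_0<0$, so $\mu=0$. We show that neither of the following can hold:

(A) $V$ descends at order $m$ along the $(a,b)$-component of the curve of $\Pi_F$;

(B) $\varphi(y_0)>V(\pi_0)$.

Let $R>0$. Under (A), take $\zeta$ and a subsequence from Definition 3.3. Under (B), take $\zeta=0$. Put
$$x_n'=x_n+h_n^m(\zeta_1,\zeta_2,3|\zeta_2|+2R),\qquad c_n'=c_n,\qquad r_n'=r_n-Rh_n^m.$$
From $x_n$ to $x_n'$, the term $|b|$ rises by at most $|\zeta_2|h_n^m$, while $\sigma$ rises by at least $2(|\zeta_2|+R)h_n^m$. By Proposition 2.2(a), $g_1(x_n',c_n)\le r_n'$.

Under (A), both $V$ and $1-3t$ fall by at least $Rh_n^m$, and $\omega$ does not fall. So $g_2(x_n',c_n)\le r_n'$. Under (B), we have $g_2(x_n',c_n)\le V(\pi_n)\le r_n'$ for large $n$, since $r_n\to\varphi(y_0)$.

In either event (11) holds with $\eta'=-Re$. Then (12) gives $l\eta\ge R\,l(e)$ for every $R>0$, which is impossible.

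If $m\in M$, then (A) holds by Proposition 3.4(i), so Case 2 cannot occur. This proves (iii). For arbitrary $m$, the failure of (A) gives $V(\pi_0)=0$, and the failure of (B) then gives $\varphi(y_0)\le0$. This proves (iv). □

**Theorem 4.1** (*Orders of weak duality*).

(i) *For every problem* (GVOP), *the sets $\Sigma$, $\Sigma_e$ and $\Sigma_p$ are divisor-closed.*

(ii) *Suppose that $\dim Y\ge2$. For every divisor-closed set $M$, there is a regular problem with $\Sigma=\Sigma_e=M$.*

**Proof.** (i) Suppose that (6) fails at a feasible point of order $m$. Apply Proposition 3.1 to both frames with $m'=jm$. The derivatives do not change, so the same point is feasible at order $jm$ and violates (6). It remains nondegenerate, efficient or proper if it was so.

(ii) The set $S\setminus\{0\}$ is a nonempty proper closed subset of the connected space $Y\setminus\{0\}$. So $S$ has a boundary point $s\ne0$. A supporting functional $\varphi\in S^+\setminus\{0\}$ at $s$ satisfies $\varphi(s)=0$, and thus is not uniformly positive. Apply Proposition 4.1. Part (iii) gives $M\subset\Sigma$, and parts (i) and (ii) give $\Sigma_e\subset M$. □

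**Theorem 4.2** (*Ordering cones*). *Suppose that $S$ has a strictly positive functional.*

(i) *If $S$ and $D$ have weakly compact bases, then $\Sigma_p=\mathbb N$ for every problem* (GVOP).

(ii) *If $S$ has no weakly compact base, then for every divisor-closed set $M$ there is a regular problem with $\Sigma=\Sigma_e=\Sigma_p=M$.*

**Proof.** (i) Take a proper feasible point of (MW$_m$), a feasible pair $(x,y)$ and $z\in G(x)\cap(-D)$. By Propositions 2.1 and 3.2, there are
$$y'\in D^{(m)}F[\Pi_F](x-x_0)\cap(y-y_0-S),$$
$$z'\in D^{(m)}G[\Pi_G](x-x_0)\cap(z-z_0-D).$$
It follows from (4) and (5) that
$$0\le ly'+\mu z'\le l(y-y_0)+\mu z-\mu z_0\le l(y-y_0).$$

(ii) By Proposition 2.1, some strictly positive $\varphi$ is not uniformly positive. Proposition 4.1 gives a regular problem with $M\subset\Sigma\subset\Sigma_e\subset\Sigma_p\subset M$. □

**Remark 4.1.** By Remark 3.1, the points of Proposition 4.1(ii) used in Theorem 4.2(ii) satisfy every assumption of [11, Proposition 3.3], for both $F$ and $G$, except that $S$ has no compact base. When $2\le\dim Y<\infty$, the cone has a compact base, and Theorem 4.1(ii) shows that properness cannot be weakened to efficiency.

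**Theorem 4.3** (*Semialgebraic data*). *Let $X$, $Y$ and $Z$ be finite dimensional.*

(i) *Suppose that $F$ and $G$ are semialgebraic and that one of them is pseudo-Lipschitzian at every point of its graph. Then each of $\Sigma$ and $\Sigma_e$ is finite or equal to $\mathbb N$.*

(ii) *Suppose that $\dim Y\ge2$ and that $M$ is $\mathbb N$ or a finite divisor-closed set. Then there is a semialgebraic regular problem with $\Sigma=\Sigma_e=M$.*

**Proof.** Part (ii) follows from the proof of Theorem 4.1(ii) and the last assertion of Proposition 4.1.

For (i), we use Euclidean norms and assume that $G$ is pseudo-Lipschitzian; the other case is symmetric. Suppose that a nondegenerate feasible point of order $m$ violates (6). Write the curves of its frames as $\gamma_F=(x(\cdot),y(\cdot))$ and $\gamma_G=(x(\cdot),z(\cdot))$. Put $\gamma=(x(\cdot),y(\cdot),z(\cdot))$ and
$$K=\{(x,y,z):y\in F(x),\ z\in G(x)\}.$$
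By (4), $ly+\mu z\ge0$ on $T_K^m(\gamma)$. Let $\varepsilon$ be given by Proposition 3.3.

For every sufficiently large $m'$, there is an integer $j$ with $m'/m\le j<m'/(m-\varepsilon)$. Then $\theta=m'/j\in(m-\varepsilon,m]$ and $m'>(m-1)j$. Form the frames of order $m'$ as in Proposition 3.1. To verify (4) for them, let
$$(\xi,\eta)\in T^\theta_{\operatorname{Graph}(F)}(\gamma_F),\qquad(\xi,\zeta)\in T^\theta_{\operatorname{Graph}(G)}(\gamma_G).$$
Since $\theta$ is rational, the function
$$h\mapsto h^{-\theta}\operatorname{dist}\big(\gamma_G(h)+h^\theta(\xi,\zeta),\operatorname{Graph}(G)\big)$$
is semialgebraic. Its lower limit at $0^+$ is zero, so its limit is zero. Thus both tangent vectors are realized along the same sequence $h_n$, say by $(x_n,y_n)\in\operatorname{Graph}(F)$ and $(x_n',z_n')\in\operatorname{Graph}(G)$.

We have $x_n-x_n'=o(h_n^\theta)$. The pseudo-Lipschitzian property gives $z_n\in G(x_n)$ with $z_n-z_n'=o(h_n^\theta)$. Hence $(\xi,\eta,\zeta)\in T_K^\theta(\gamma)$, and $l\eta+\mu\zeta\ge0$.

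So the same point is feasible at order $m'$. It is nondegenerate: if $\theta=m$, the derivatives are unchanged, and if $\theta<m$, the sequences showing nondegeneracy at order $m$ give $0\in\Omega$. It is efficient if the original point was. Thus (6) fails at every sufficiently large order. □

**Theorem 4.4** (*Converse duality*).

(i) *If $S$ and $D$ have weakly compact bases, then for every $m$ and every proper feasible point of* (MW$_m$) *with $z_0\in-D$, the pair $(x_0,y_0)$ solves* (GVOP).

(ii) *Consider a regular problem constructed above for a set $M$. If $m\in M$, the conclusion of* (i) *holds at every nondegenerate feasible point with $z_0\in-D$. If $m\notin M$, then for suitable auxiliary points it fails at such a point whose value $y_0$ is weakly maximal among the values of all nondegenerate feasible points.*

**Proof.** If $z_0\in-D$, then $(x_0,y_0)$ is feasible, and (6) makes it a solution. The positive assertions therefore follow from Theorem 4.2(i) and Proposition 4.1(iii). For $m\notin M$, use the point of Proposition 4.1(ii). Its value $y_0=0$ is weakly maximal by part (iv), whereas $(0,0)$ is not a solution by part (i). □

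The following example illustrates the results.

**Example 4.1.** Let $E$ be a Banach space, $Y=E\times\mathbb R$, $S=\{(v,r):r\ge\|v\|\}$ and $D=\mathbb R_+$. The cone $S$ is solid and has the bounded base $B\times\{1\}$.

If $E=\ell_2$, this base is weakly compact. Weak and converse duality hold at proper points of every order, although $S$ has no compact base.

If $E=c_0$ or $E=\ell_1$, then $Y$ is not reflexive, and Theorem 4.2(ii) applies. Taking for $M$ the powers of $2$ gives a regular problem for which weak duality holds at orders $2$ and $4$ but fails at order $3$, at a proper point. Taking $M=\{1,\dots,N\}$ gives one for which it holds at the first $N$ orders and at no later order. By Theorem 4.1, both patterns also occur at efficient points for $Y=\mathbb R^2$ and $S=\mathbb R^2_+$. By Theorem 4.3, only the second of them can occur for a semialgebraic regular problem.
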